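\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{An additive dimension bound for nonlinear\\ dimensionality reduction in L1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krahmer and Ward embedded $K$ points of $\R^n$, equipped with the block norm $\|\cdot\|_{1,2,s}$, linearly into $\ell_1^m$ with constant distortion and $m$ of order $s\log K$. We ask whether a nonlinear map can turn this product into a sum. For sparse vectors it can: any $K$ vectors that are $k$-sparse embed from $\ell_1^n$ into $\ell_1^m$ with distortion $1+\eps$ and $m\le e^{C/\eps}(\log K+k^2\log 2k)$. The coefficient of $\log K$ does not depend on the sparsity, which is impossible for linear maps, and we show that its exponential dependence on $1/\eps$ is necessary. With constant distortion, the same bound holds for every block norm, and an additive bound holds for arbitrary point sets of bounded aspect ratio. The embedding multiplies each vector by a sparse matrix whose column sparsities adapt to that vector.
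\end{abstract}

\section{Introduction}

By the Johnson--Lindenstrauss Lemma \cite{JL}, the Euclidean distances among $K$ points can be reproduced up to a factor $1+\eps$ in dimension $\mathcal O(\eps^{-2}\log K)$. Nothing comparable holds for general subsets of $\ell_1$. At constant distortion, linear maps may need dimension proportional to $K$ \cite{CS,LMN}, and arbitrary maps may need a power of $K$ \cite{BC}.

Sparse vectors are an exception. Charikar and Sahai \cite{CS} embedded $K$ vectors with at most $k$ nonzero entries each in dimension $\mathcal O(\eps^{-2}k^2\log K)$. Expander matrices reduce this to $\mathcal O(\eps^{-2}k\log K)$ \cite{BGIKS}. Indyk and Razenshteyn \cite{IR} saved up to a further factor $\log k$, and showed that linear maps of small distortion can save no more in general.

Krahmer and Ward \cite{KW} placed the Euclidean and the sparse case on a common scale. Given $\x\in\R^n$ and $s\in[n]$, sort the coordinates by decreasing magnitude and cut them into consecutive blocks $S_1,S_2,\dots$ of size $s$, the last one possibly shorter. Their block norm is
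\[
\|\x\|_{1,2,s}=\Big(\sum_l\|\x_{S_l}\|_1^2\Big)^{1/2}.
\]
It is the Euclidean norm if $s=1$, and it agrees with the $\ell_1$ norm on $s$-sparse vectors.

\begin{prop}[From \cite{KW}]\label{kw}
Let $X\subset\R^n$ have $K\ge2$ points, and let $m\ge C(s\log K+\log n)$ be a multiple of $s$. Let $A_s$ be a random $m\times n$ binary matrix with $m/s$ ones per column, and let $G$ be an independent Gaussian matrix. With high probability, a suitable multiple $\Psi$ of the entrywise product $A_s\circ G$ satisfies
\[
\tfrac12\|\x-\y\|_{1,2,s}\le\|\Psi\x-\Psi\y\|_1\le2\|\x-\y\|_{1,2,s}\qquad\forall\,\x,\y\in X.
\]
\end{prop}

In all of these bounds, $\log K$ is multiplied by a growing function of the sparsity or the block size.

\subsection{Contribution of this work}

We ask whether this product reflects the geometry of the point set or only the linearity of the map. If the map may be nonlinear and may depend on the set, does dimension $C\log K$ suffice for large $K$, with $C$ independent of the sparsity and the block size? For sparse vectors we show that it does.

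\begin{theorem}\label{main}
Let $T_1,\dots,T_K\subset[n]$ have at most $k$ elements each, and let $\Sigma$ be the set of all vectors supported in one of them.
\begin{enumerate}[(i)]
\item For every $\eps\in(0,1)$ there are $m\le e^{C/\eps}(\log K+k^2\log2k)$ and a map $F:\Sigma\to\R^m$ with
\[
(1-\eps)\|\x-\y\|_1\le\|F(\x)-F(\y)\|_1\le(1+\eps)\|\x-\y\|_1\qquad\forall\,\x,\y\in\Sigma .
\]
\item For every $s\in[n]$ and every $X\subset\Sigma$ with $|X|\le K$ there are $m\le C(\log K+k^2\log2k)$ and a map $F:X\to\R^m$ with
\[
\tfrac13\|\x-\y\|_{1,2,s}\le\|F(\x)-F(\y)\|_1\le C\|\x-\y\|_{1,2,s}\qquad\forall\,\x,\y\in X .
\]
\end{enumerate}
\end{theorem}

For the block norm, sparsity can be traded for a bound on the \emph{aspect ratio}, the ratio of the largest to the smallest nonzero distance.

\begin{corollary}\label{aspect}
Every $K$-point subset of $(\R^n,\|\cdot\|_{1,2,s})$ with aspect ratio $\Delta$ embeds into $\ell_1^m$ with distortion at most $C$ and $m\le C(\log K+s^2\Delta^4\log(2s\Delta))$.
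\end{corollary}

We compare Theorem \ref{main} with three lower bounds. The first two are contained in Proposition \ref{lower}.
\begin{enumerate}
\item Linear maps of distortion $1+\frac1{60}$ need $m\ge c\,k\log K/\log k$ for large $K$; this is essentially the bound of \cite{IR}. For fixed $\eps\le\frac1{60}$ and $\log K\ge k^2\log k$, nonlinear maps therefore gain a factor of order $k/\log k$.
\item The factor $e^{C/\eps}$ is optimal up to the value of $C$. If $\eps$ is small, $k\ge2^{1/\eps}$ and $\log K\ge k^2\log k$, then the least dimension that accommodates every set of $K$ vectors that are $k$-sparse, with distortion $1+\eps$, is
\begin{equation}\label{answer}
m=e^{\Theta(1/\eps)}\log K .
\end{equation}
\item Some power of $k$ must appear in the additive term. Indeed, the examples of \cite{BC} can be placed in $\R^k$ with $k=\mathcal O(K)$ at distortion $2$ \cite{NR}.
\end{enumerate}

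\begin{remark}
The closest earlier result of this form is that of Lee, de Mesmay and Moharrami \cite{LMM}, who embed $K$-point tree metrics into $\ell_1$ of dimension $\mathcal O(\eps^{-4}\log(1/\eps)\log K)$. They too give different directions different numbers of target coordinates, guided by the tree. By \eqref{answer}, their polynomial dependence on $1/\eps$ does not extend to general sparse vectors. Nonlinear maps on sparse vectors were studied by Silwal, Woodruff and Zhang \cite{SWZ}, whose bound for nonnegative vectors in $\ell_p$ has product form, and by Berger et al.\ \cite{BKPTW}, who embed sparse binary vectors into Hamming space over a large alphabet with polylogarithmic distortion.
\end{remark}

\subsection{Outline of the proof of Theorem \ref{main}}

The product arises from two competing demands on a sparse matrix. To tell $K$ basis vectors apart, its columns need about $\log K$ nonzero entries. To preserve $k$-sparse vectors, $k$ columns need nearly disjoint supports. These demands come from different vectors, however: a vector with $k$ equal entries could divide its $\log K$ bits of identity among $k$ columns. We therefore let the matrix depend on the input and set
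\begin{equation}\label{themap}
F(\x)=\big(A(|\x|)\circ\Xi\big)\x ,
\end{equation}
where $\Xi$ is a fixed matrix of signs.

Each coordinate $i$ receives an infinite binary string $h(i)$. Inside a given vector, the coordinate is named by a prefix of $h(i)$, and its column is an expander column attached to that name. The prefix lengths need three properties: the names within a vector are distinct, their total length is small, and the lengths change slowly with the vector.

In subsection \ref{sec:complexity} we construct a submodular function that measures the information in a set of coordinates, and use it to control overlaps between the strings. In subsection \ref{sec:analytic} we divide this information among the coordinates of a vector, which gives the prefix lengths. In subsection \ref{sec:comb} we turn names into columns. Section \ref{sec:proof} then shows that $F(\x)-F(\y)$ is close to the image of $\x-\y$ under a single matrix, the one belonging to $\max(|\x|,|\y|)$.

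\subsection{Notation}

The letters $C,c$ stand for positive absolute constants, which we do not optimize. Logarithms are natural unless a base is shown. Inequalities, absolute values, maxima and minima of vectors are taken coordinatewise. We write $\x(Z)=\sum_{i\in Z}x_i$, and $Z+i$, $Z-i$ for adding and removing an element. The sum of the $s$ largest magnitudes of $\x$ is denoted by $\|\x\|_{(s)}$, so that $\|\x\|_{(s)}\le\|\x\|_{1,2,s}$. Since each entry in $S_{l+1}$ is at most $\|\x_{S_l}\|_1/s$ in magnitude,
\begin{equation}\label{tail}
s\,\|\x-\x_{S_1}\|_2^2\le\|\x\|_{1,2,s}^2 .
\end{equation}
A map has distortion at most $D$ if, after rescaling, it multiplies every distance by a factor in $[1,D]$.

The sets $T_1,\dots,T_K$ are fixed from now on, and
\[
N=8k,\qquad p=\log(9K)+16k^2\log(24k),\qquad \Z=\{Z\subset[n]:|Z|\le N\}.
\]
A set is \emph{admissible} if it lies in the union of two of the sets $T_1,\dots,T_K$, possibly equal. A vector is \emph{admissible} if it is nonnegative and its support is admissible. A function $f$ on $\Z$ is \emph{submodular} if $f(Y\cup Z)+f(Y\cap Z)\le f(Y)+f(Z)$ whenever $Y\cup Z\in\Z$. It suffices to check this for $|Y\setminus Z|=|Z\setminus Y|=1$. The function is \emph{supermodular} if $-f$ is submodular.

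\section{Proof ingredients}

\subsection{Complexity lemmas}\label{sec:complexity}

We first need a cost function under which the given supports are cheap and few sets are cheap. The model is Kolmogorov complexity, which is submodular up to logarithmic terms \cite{HRSV}. We obtain a finite substitute as a fixed point, and make it exactly submodular by the known device of adding a concave function of the cardinality (see \cite{CDK}).

\begin{lemma}\label{cost}
There is a nondecreasing submodular function $f_0$ on $\Z$ with $f_0(\emptyset)=0$, with $f_0(T)\le p$ for $T\in\{T_1,\dots,T_K\}$, and with
\begin{equation}\label{kraft}
\sum_{\emptyset\ne Z\in\Z}(4N)^{|Z|}e^{-f_0(Z)}<1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_0$ be the average of three probability measures on $\Z$: the point mass at $\emptyset$, the empirical measure of $T_1,\dots,T_K$, and the uniform measure. For a positive function $\mu$ on $\Z$, extended by zero to larger sets, define
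\[
D\mu(Z)=\frac1N\sum_{i\notin Z}\mu(Z+i),\qquad
Q\mu(Y)=\frac1{N^2}\sum_{\substack{i,i'\in Y\\ i\ne i'}}\frac{\mu(Y-i)\,\mu(Y-i')}{D\mu(Y-i-i')} .
\]
The denominators are positive. The total mass of $D\mu$ is $\sum_Y\mu(Y)|Y|/N$, at most that of $\mu$. In the total mass of $Q\mu$, the terms with $Y-i-i'=Z$ add up to at most $D\mu(Z)$. Hence $\mu\mapsto\frac13(\mu_0+D\mu+Q\mu)$ maps the compact convex set $\{\mu\ge\mu_0/3,\ \sum_Z\mu(Z)\le1\}$ continuously into itself. By Brouwer's theorem it has a fixed point $\mu$. For this point $D\mu\le3\mu$ and $Q\mu\le3\mu$, so
\begin{equation}\label{approx}
\mu(Z+i)\le3N\mu(Z),\qquad \mu(Z+i)\,\mu(Z+i')\le(3N)^2\mu(Z)\,\mu(Z+i+i')
\end{equation}
for distinct $i,i'\notin Z$, whenever the sets involved lie in $\Z$. Put
\[
f_0(Z)=\log\frac{\mu(\emptyset)}{\mu(Z)}+|Z|(2N-|Z|)\log(3N).
\]
On $\{0,\dots,N\}$, the function $t(2N-t)$ has first differences at least $1$ and second differences $-2$. Together with \eqref{approx}, this shows that $f_0$ is nondecreasing and submodular.

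Each given support $T$ has $\mu(T)\ge1/(9K)$, so $f_0(T)\le\log(9K)+2Nk\log(3N)=p$. Finally, $\mu(\emptyset)\ge1/9$ gives $e^{-f_0(Z)}\le9\mu(Z)(3N)^{-N|Z|}$. The sum in \eqref{kraft} is thus at most $36N(3N)^{-N}<1$.
\end{proof}

Given strings $h(1),\dots,h(n)\in\{0,1\}^{\mathbb N}$, let $h_l(i)$ be the prefix of $h(i)$ of length $l$. Let $\kappa(i,i')$ be the length of the longest common prefix of $h(i)$ and $h(i')$. The total overlap in a set $Z$ is
\[
\chi(Z)=\sum_{l\ge1}\big(|Z|-|h_l(Z)|\big).
\]
It is nonnegative, and it is supermodular because the size of an image is a submodular function.

\begin{lemma}\label{strings}
The strings can be chosen so that $\chi(Z)\le3f_0(Z)$ for all $Z\in\Z$.
\end{lemma}

\begin{proof}
Choose all bits independently and uniformly. Adding a new element $i$ to $Z$ increases $\chi$ by $\max_{i'\in Z}\kappa(i,i')$. Given the strings of $Z$, this increment is at least $l$ with probability at most $N2^{-l}$. Since $e^{1/3}\le\sqrt2$ and $\sum_{l\ge0}N2^{-l/2}\le4N$, induction on $|Z|$ gives $\E e^{\chi(Z)/3}\le(4N)^{|Z|}$. Now apply Markov's inequality, a union bound and \eqref{kraft}.
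\end{proof}

Fix such strings and set $f(Z)=f_0(Z)+\frac pk|Z|$. This function is nondecreasing and submodular, and
\begin{equation}\label{fourp}
f(P)\le4p\qquad\text{for every admissible set }P.
\end{equation}
The overlaps within $P$ can jump when an element of very small marginal cost is added. The next proposition bounds them by quantities that cannot jump. The idea is to add such elements in advance.

\begin{prop}\label{majorant}
There are nondecreasing functions $\sigma_1,\dots,\sigma_n$ on the admissible sets, vanishing at $\emptyset$, such that $\sigma_i(P)\ge\kappa(i,i')$ for all distinct $i,i'\in P$, and
\begin{equation}\label{sigmalip}
\sum_{i=1}^n\big(\sigma_i(P')-\sigma_i(P)\big)\le12\big(f(P')-f(P)\big)\qquad\text{for admissible }P\subset P'.
\end{equation}
\end{prop}

\begin{proof}
For $t\in[0,\frac16]$ the function $\phi_t=f-t\chi$ is submodular, and $\phi_t(Z)\ge\frac pk|Z|$ by Lemma \ref{strings}. For admissible $P$ let
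\[
U_P(t)=\min\{\phi_t(Z):P\subset Z\in\Z\}.
\]
Since $U_P(t)\le f(P)\le4p$, every minimizer has at most $4k=N/2$ elements. Suppose that $P\subset P'$ have minimizers $Z$ and $Z'$. Then $Z\cup Z'\in\Z$ and $P\subset Z\cap Z'$, so
\[
\phi_t(Z\cup Z')\le\phi_t(Z')+\phi_t(Z)-\phi_t(Z\cap Z')\le\phi_t(Z').
\]
Thus $Z\cup Z'$ is a minimizer for $P'$. It follows that each $P$ has a largest minimizer $Z_t(P)$, and that $Z_t(P)\subset Z_t(P')$. Also $Z_t(\emptyset)=\emptyset$.

The function $U_P$ is a minimum of finitely many affine functions. Outside a finite set of $t$, the set $Z_t(P)$ is locally constant and $\frac d{dt}U_P(t)=-\chi(Z_t(P))$. As $U_P(0)=f(P)$ and $U_{P'}(\frac16)\ge U_P(\frac16)$, we obtain
\begin{equation}\label{envelope}
\int_0^{1/6}\big(\chi(Z_t(P'))-\chi(Z_t(P))\big)\,dt\le f(P')-f(P).
\end{equation}

Let $o_i(Z)=\max_{i'\in Z-i}\kappa(i,i')$ if $i\in Z$ and $|Z|\ge2$, and let $o_i(Z)=0$ otherwise. This is nondecreasing in $Z$. We define
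\[
\sigma_i(P)=6\int_0^{1/6}o_i(Z_t(P))\,dt .
\]
All claims except \eqref{sigmalip} are now clear. For a nonempty finite string $u$, let $c_u$ count the $i\in Z$ such that $h(i)$ begins with $u$. Then
\[
\chi(Z)=\sum_u(c_u-1)_+,\qquad \sum_io_i(Z)=\sum_uc_u\mathbf 1_{c_u\ge2}.
\]
When some $c_u$ increases by one, the second sum grows by at most twice as much as the first. Hence $\sum_i(o_i(Z')-o_i(Z))\le2(\chi(Z')-\chi(Z))$ for $Z\subset Z'$, and \eqref{sigmalip} follows from \eqref{envelope}.
\end{proof}

\subsection{Analytic ingredients}\label{sec:analytic}

Fix $s\le\min(2k,n)$, and put $\lambda=p/s\ge1$ and $g(Z)=f(Z)+\lambda|Z|$. For an admissible vector $\x$ and $\tau>0$, let $P_\tau(\x)$ be the largest subset of $\supp\x$ that maximizes $\x(Z)-\tau g(Z)$. For $i\in\supp\x$ let
\[
r_i(\x)=\max\{\tau>0:i\in P_\tau(\x)\},\qquad a_i(\x)=\frac{x_i}{r_i(\x)}-\lambda ,
\]
and set $r_i(\x)=a_i(\x)=0$ off the support. One may think of $r_i$ as the price per bit that coordinate $i$ pays from its budget $x_i$. The numbers $x_i/r_i$ form Fujishige's lexicographically optimal base of $g$ \cite{Fuj}, and play the role of rates in Slepian--Wolf coding \cite{SW}.

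The next lemma follows from standard arguments \cite{Fuj,Top}, which we give in the appendix.

\begin{lemma}\label{prices}
These objects are well defined, and $P_\tau(\x)=\{i:r_i(\x)\ge\tau\}$. Moreover:
\begin{enumerate}[(a)]
\item If $\x\le\w$ are admissible, then $0\le r_i(\w)-r_i(\x)\le\|\w-\x\|_\infty/\lambda$ for all $i$.
\item We have $a_i(\x)\ge0$, and $\sum_{i\in Z}a_i(\x)\le f(Z)$ for all admissible $Z$, with equality for $Z=P_\tau(\x)$.
\end{enumerate}
\end{lemma}

We can now choose the prefix lengths.

\begin{prop}\label{lengths}
To each admissible vector $\x$ one can assign numbers $L_i(\x)\ge2\lambda$, $i\in\supp\x$, such that:
\begin{enumerate}[(a)]
\item $\max(L_i(\x),L_{i'}(\x))\ge\kappa(i,i')$ for all distinct $i,i'\in\supp\x$;
\item $\sum_{i\in I}L_i(\x)\le54p$ for all $I\subset\supp\x$ with $|I|\le s$;
\item if $\x\le\w$ are admissible, then
\[
\sum_{i\in\supp\x}x_i\,\big|\log L_i(\w)-\log L_i(\x)\big|\le156\,\|\w-\x\|_{(s)} .
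\]
\end{enumerate}
\end{prop}

\begin{proof}
Define
\[
\Lambda_i(\x)=\frac1{r_i(\x)}\Big(x_i+\int_0^{r_i(\x)}\sigma_i(P_\tau(\x))\,d\tau\Big),\qquad L_i(\x)=\max\big(2\lambda,\Lambda_i(\x)\big).
\]
If $r_i(\x)\le r_{i'}(\x)$, then both $i$ and $i'$ lie in $P_\tau(\x)$ throughout the integral. So $\Lambda_i(\x)\ge\kappa(i,i')$, which proves (a).

Next, $0\le\Lambda_i(\x)-\lambda\le a_i(\x)+\sigma_i(\supp\x)$. By Lemma \ref{prices}(b), \eqref{sigmalip} and \eqref{fourp},
\[
\sum_{i\in\supp\x}(\Lambda_i(\x)-\lambda)\le13f(\supp\x)\le52p .
\]
This gives (b), since $L_i\le2\lambda+(\Lambda_i-\lambda)$. It also shows that the set $H(\x)=\{i\in\supp\x:\Lambda_i(\x)>2\lambda\}$ has at most $52s$ elements.

For (c), consider $\Gamma(\x)=\int_0^\infty f(P_\tau(\x))\,d\tau$. Integrating Lemma \ref{prices}(b) over $\tau$ shows that, for any two admissible vectors $\x$ and $\y$,
\begin{equation}\label{gamma}
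\sum_ia_i(\y)r_i(\x)\le\Gamma(\x)=\sum_ia_i(\x)r_i(\x)=\|\x\|_1-\lambda\sum_ir_i(\x).
\end{equation}
Let $\x\le\w$, and abbreviate $r_i=r_i(\x)$ and $r_i'=r_i(\w)$. From \eqref{gamma}, Lemma \ref{prices} and \eqref{fourp} we get
\begin{gather*}
0\le\sum_ia_i(\x)(r_i'-r_i)\le\Gamma(\w)-\Gamma(\x)\le\sum_ia_i(\w)(r_i'-r_i)\le4s\|\w-\x\|_\infty,\\
\Gamma(\w)-\Gamma(\x)+\lambda\sum_i(r_i'-r_i)=\|\w-\x\|_1 .
\end{gather*}
Put $\eta=\min(\|\w-\x\|_1,\,s\|\w-\x\|_\infty)$. These relations and Lemma \ref{prices}(a) imply that, for every set $I$ of at most $52s$ indices,
\begin{equation}\label{three}
\Gamma(\w)-\Gamma(\x)\le4\eta,\qquad \lambda\sum_{i\in I}(r_i'-r_i)\le52\eta,\qquad\sum_{i\in I}(w_i-x_i)\le52\eta .
\end{equation}
We treat separately the lengths that decrease and those that increase. Note that $P_\tau(\x)\subset P_\tau(\w)$ for all $\tau$.

If $L_i(\w)<L_i(\x)$, then $i\in H(\x)$. Since $r_i'\Lambda_i(\w)\ge r_i\Lambda_i(\x)$,
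\[
x_i\log\frac{L_i(\x)}{L_i(\w)}\le x_i\log\frac{\Lambda_i(\x)}{\Lambda_i(\w)}\le x_i\log\frac{r_i'}{r_i}\le(a_i(\x)+\lambda)(r_i'-r_i).
\]
These indices contribute at most $4\eta+52\eta=56\eta$ to the sum in (c).

If $L_i(\w)>L_i(\x)$, then $i\in H(\w)$. The function $\tau\mapsto\sigma_i(P_\tau(\w))$ is nonincreasing, so its average over $(0,r_i']$ is at most its average over $(0,r_i]$. Therefore
\[
\Lambda_i(\w)\le\Lambda_i(\x)+\frac{\delta_i}{r_i},\qquad\text{where}\quad\delta_i=w_i-x_i+\int_0^\infty\big(\sigma_i(P_\tau(\w))-\sigma_i(P_\tau(\x))\big)\,d\tau .
\]
As $\Lambda_i(\x)\ge x_i/r_i$, we obtain $x_i\log(L_i(\w)/L_i(\x))\le\delta_i$. By \eqref{sigmalip} and \eqref{three}, these indices contribute at most $52\eta+12(\Gamma(\w)-\Gamma(\x))\le100\eta$.

The sum in (c) is thus at most $156\eta$. To finish, let $\theta$ be the $s$th largest entry of $\w-\x$, and let $\bm v$ have entries $v_i=\min(w_i,x_i+\theta)$. Then $\x\le\bm v\le\w$, and
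\[
s\|\bm v-\x\|_\infty\le s\theta,\qquad\|\w-\bm v\|_1=\|\w-\x\|_{(s)}-s\theta .
\]
Apply the bound just proved to the pairs $(\x,\bm v)$ and $(\bm v,\w)$, use $x_i\le v_i$ in the second, and add.
\end{proof}

\subsection{Combinatorial ingredients}\label{sec:comb}

We attach to each finite string a sparse vector whose support size is proportional to the length of the string. The argument is the usual one for random expanders \cite{BGIKS,IR}, with unequal degrees.

\begin{lemma}\label{expander}
Let $d\ge2$ be an integer, $M\ge1$, and $m=\lceil16ed^2M\rceil$. To each nonempty binary string $u$ of length $|u|\le M$ one can assign $\bm\omega_u\in\R^m$, with entries in $\{0,\frac1{d|u|}\}$ and $\|\bm\omega_u\|_1\le1$, so that
\[
\sum_{j=1}^m\max_{u\in U}c_u\omega_{u,j}\ge\Big(1-\frac1d\Big)\sum_{u\in U}c_u
\]
for every set $U$ of such strings with total length at most $M$, and all $c_u\ge0$.
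\end{lemma}

\begin{proof}
For each $u$ draw $d|u|$ independent uniform elements of $[m]$, and let $R_u$ be the set of elements drawn. Put $\bm\omega_u=\mathbf 1_{R_u}/(d|u|)$. A set $U$ of total length $t\le M$ involves $dt$ draws. The probability that at least $t$ of them repeat an earlier one is at most
\[
\binom{dt}t\Big(\frac{dM}m\Big)^t\le\Big(\frac{ed^2M}m\Big)^t\le16^{-t}.
\]
There are at most $4^t$ such sets, since each is described by a string of length $t$ and the places where it is cut. As $\sum_{t\ge1}4^{-t}<1$, some outcome satisfies $|\bigcup_{u\in U}R_u|\ge(1-\frac1d)\sum_{u\in U}d|u|$ for every $U$ of total length at most $M$. Apply this to the sets $\{u\in U:c_u>\theta d|u|\}$ and integrate over $\theta>0$.
\end{proof}

\begin{prop}\label{matrices}
For every integer $d\ge2$ there are $m\le e^{Cd}p$ and nonnegative matrices $A(\w)\in\R^{m\times n}$, one for each admissible vector $\w$, with the following properties.
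\begin{enumerate}[(a)]
\item Every column has $\ell_1$ norm at most $1$, and every entry is at most $s/(2dp)$.
\item If $\z$ is $s$-sparse and $\supp\z\subset\supp\w$, then $\sum_j\max_iA_{j,i}(\w)|z_i|\ge(1-\frac1d)\|\z\|_1$.
\item If $\x\le\w$ are admissible, then $\sum_{j,i}x_i|A_{j,i}(\w)-A_{j,i}(\x)|\le\frac1d\|\w-\x\|_{(s)}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $B=\lceil e^{312d}\rceil$ and apply Lemma \ref{expander} with $M=108B^2p$. For $i\in\supp\w$ write $\log_BL_i(\w)=\nu+\theta$, with an integer $\nu\ge0$ and $\theta\in[0,1)$. The \emph{names} of $i$ are the prefixes $u$ and $u'$ of $h(i)$ of lengths $B^{\nu+1}$ and $B^{\nu+2}$. Both lengths lie in $(L_i(\w),B^2L_i(\w)]$. Column $i$ of $A(\w)$ is
\[
(1-\theta)\,\bm\omega_u+\theta\,\bm\omega_{u'},
\]
and the columns outside $\supp\w$ are zero. Since $L_i(\w)\ge2p/s$, (a) holds.

If distinct $i,i'\in\supp\w$ shared a name $u$, then $\kappa(i,i')\ge|u|>\max(L_i(\w),L_{i'}(\w))$, contradicting Proposition \ref{lengths}(a). So all names are distinct. By Proposition \ref{lengths}(b), the names of any $s$ coordinates have total length at most $M$. Lemma \ref{expander}, with coefficients $(1-\theta)|z_i|$ and $\theta|z_i|$ on the two names of $i$, now gives (b).

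As a function of $\log_BL_i$, column $i$ interpolates linearly between vectors of norm at most $1$ placed at the integers. It is therefore $2$-Lipschitz in $\ell_1$. By Proposition \ref{lengths}(c), the sum in (c) is at most $\frac2{\log B}\cdot156\,\|\w-\x\|_{(s)}\le\frac1d\|\w-\x\|_{(s)}$.
\end{proof}

Real numbers satisfy $|\sum_it_i|\ge2\max_i|t_i|-\sum_i|t_i|$. Hence (a) and (b) imply that, for every sign matrix $\Xi$ and every $s$-sparse $\z$ supported in $\supp\w$,
\begin{equation}\label{rip}
\Big(1-\frac2d\Big)\|\z\|_1\le\|(A(\w)\circ\Xi)\z\|_1\le\|\z\|_1 .
\end{equation}
Random signs extend this to vectors with several blocks. The passage from single blocks to the block norm by the triangle inequality in $\ell_2$ is taken from \cite{KW}.

\begin{lemma}\label{signs}
Let $d=100$ and let $\Xi$ have independent uniform $\pm1$ entries. Fix an admissible $\w$ and a vector $\z$ supported in $\supp\w$. With probability at least $1-2e^{-4p}$,
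\[
0.36\,\|\z\|_{1,2,s}\le\|(A(\w)\circ\Xi)\z\|_1\le C\|\z\|_{1,2,s}.
\]
\end{lemma}

\begin{proof}
Write $A=A(\w)$ and $\Phi=A\circ\Xi$, and assume $\|\z\|_{1,2,s}=1$. Let $S_1,S_2,\dots$ be the blocks of $\z$, and put $\alpha=\|\z_{S_1}\|_1$ and $\z'=\z-\z_{S_1}$. We condition on the signs in the columns $S_1$. By Proposition \ref{matrices}(a) and \eqref{tail},
\[
V:=\sum_j\sum_{i\notin S_1}A_{j,i}^2z_i^2\le\frac s{2dp}\|\z'\|_2^2\le\frac1{200p}.
\]
Consequently $\E\|\Phi\z\|_1\le\alpha+\sqrt{mV}\le C$.

For the lower bound we use Khintchine's inequality $\E|\sum_i\xi_it_i|\ge\|\bm t\|_2/\sqrt2$ for independent signs $\xi_i$ \cite{Sz}, then the triangle inequality in $\ell_2$, and then Proposition \ref{matrices}(b):
\[
\sqrt2\,\E\|\Phi\z'\|_1\ge\sum_j\Big(\sum_{l\ge2}\max_{i\in S_l}A_{j,i}^2z_i^2\Big)^{1/2}
\ge\bigg(\sum_{l\ge2}\Big(\sum_j\max_{i\in S_l}A_{j,i}|z_i|\Big)^2\bigg)^{1/2}\ge0.98\sqrt{1-\alpha^2}.
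\]
The random vector $\Phi\z'$ is symmetric, so $\E\|\Phi\z\|_1$ is at least both $\E\|\Phi\z'\|_1$ and $\|\Phi\z_{S_1}\|_1$. With \eqref{rip}, this gives
\[
\E\|\Phi\z\|_1\ge0.98\max\Big(\alpha,\sqrt{(1-\alpha^2)/2}\Big)\ge\frac{0.98}{\sqrt3}>0.56 .
\]
Changing the sign in position $(j,i)$ changes $\|\Phi\z\|_1$ by at most $2A_{j,i}|z_i|$. By the bounded differences inequality \cite{McD}, a deviation from the mean by more than $t$ has probability at most $2e^{-t^2/(2V)}$. Take $t=1/5$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Differences of vectors in $\Sigma$ are $2k$-sparse. In (ii) we may therefore assume $s\le2k$, and in (i) we take $s=\min(2k,n)$. Let $A(\cdot)$ be given by Proposition \ref{matrices}, and define $F$ by \eqref{themap}.

For $\x,\y\in\Sigma$ the vector $\w=\max(|\x|,|\y|)$ is admissible, and its support contains that of $\x-\y$. Both $\w-|\x|$ and $\w-|\y|$ lie between $0$ and $|\x-\y|$. Applying Proposition \ref{matrices}(c) to the pairs $(|\x|,\w)$ and $(|\y|,\w)$, we obtain, for every choice of $\Xi$,
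\begin{equation}\label{linearize}
\big\|F(\x)-F(\y)-(A(\w)\circ\Xi)(\x-\y)\big\|_1\le\frac2d\,\|\x-\y\|_{(s)} .
\end{equation}

For (i), take $d=\lceil4/\eps\rceil$ and any $\Xi$. Then $\x-\y$ is $s$-sparse, so \eqref{rip} and \eqref{linearize} give
\[
\Big(1-\frac4d\Big)\|\x-\y\|_1\le\|F(\x)-F(\y)\|_1\le\Big(1+\frac2d\Big)\|\x-\y\|_1 .
\]

For (ii), take $d=100$. The matrices $A(\w)$ do not depend on $\Xi$, and $\binom K2\cdot2e^{-4p}<1$. Hence some $\Xi$ satisfies the conclusion of Lemma \ref{signs} for all pairs $\x,\y\in X$ at once, with $\w$ as above and $\z=\x-\y$. By \eqref{linearize},
\[
0.34\,\|\x-\y\|_{1,2,s}\le\|F(\x)-F(\y)\|_1\le C\|\x-\y\|_{1,2,s}.
\]
In both cases $m\le e^{Cd}p$ is of the required size. \qed

\begin{proof}[Proof of Corollary \ref{aspect}]
Translate and rescale the set $X$ so that it contains $0$ and its nonzero distances lie in $[1,\Delta]$. Let $v(\x)$ be obtained by clipping each entry of $\x$ to $[-\frac1s,\frac1s]$, and let $u(\x)=\x-v(\x)$. Both maps are $1$-Lipschitz in each coordinate, and hence in the block norm.

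If $\x$ has $qs$ entries of magnitude above $1/s$, for an integer $q\ge1$, then $\|\x\|_{1,2,s}^2>q$. So the vectors in $u(X)$ are $k$-sparse with $k=s\lceil\Delta^2\rceil$. Let $F$ embed them as in Theorem \ref{main}(ii).

For distinct $\x,\y\in X$ and $\z=v(\x)-v(\y)$, the Cauchy--Schwarz inequality and \eqref{tail} give
\[
\|\z\|_{1,2,s}^2\le s\|\z\|_2^2\le s^2\|\z\|_\infty^2+\|\z\|_{1,2,s}^2\le5\|\x-\y\|_{1,2,s}^2 .
\]
By Gaussian concentration (see \cite{FLM}), there is a matrix $G$ with $\mathcal O(\log K)$ rows such that $\frac12\|\z\|_2\le\|G\z\|_1\le2\|\z\|_2$ for all these $\z$. The map
\[
\x\mapsto\big(F(u(\x)),\ \sqrt s\,Gv(\x)\big)
\]
is then $C$-Lipschitz. It sends $\x$ and $\y$ to points at distance at least $\frac13\|u(\x)-u(\y)\|_{1,2,s}+\frac12\|\z\|_{1,2,s}\ge\frac13\|\x-\y\|_{1,2,s}$.
\end{proof}

\section{Discussion}

The factor $e^{C/\eps}$ entered through the base $B$ in Proposition \ref{matrices}. We now show that no construction avoids it. The reason is that a map of distortion $1+\eps$ into $\ell_1$ is forced to be almost linear on binary vectors with up to $e^{c/\eps}$ ones.

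The proof combines a dyadic estimate for almost additive maps, in the style of Kalton \cite{Kal}, with Hadamard test vectors as in \cite{LMN}. Its last two steps are the sparsification and counting argument of \cite{IR}.

\begin{prop}\label{lower}
Let $q=2^b$ with an integer $b\ge1$, and let $K\ge64q^4$. There is a set $X$ of at most $K$ binary $q$-sparse vectors with the following property. Suppose that $F:(X,\|\cdot\|_1)\to\ell_1^m$ has distortion at most $1+\eps$, where $0<\eps\le\frac1{60}$. If $b\le\frac1{60\eps}$, or if $F$ is linear, then
\[
m\ge\frac{q\log K}{4\log(5eq)} .
\]
\end{prop}

\begin{proof}
Take $R=\lfloor K/(4q^2)\rfloor\ge\sqrt K$ disjoint groups of $q$ coordinates. Identify each group with $[q]$. For each row $\bm\xi$ of the $q\times q$ Walsh--Hadamard matrix let $W^\pm_{\bm\xi}=\{i:\xi_i=\pm1\}$. In each group, $X$ contains the indicator vectors of the sets $W^\pm_{\bm\xi}\cap J$, where $J$ runs over the $2q-1$ dyadic subintervals of $[q]$. These are at most $4q^2$ vectors per group, and they include $0$ and the basis vectors.

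Identify sets with their indicator vectors. Normalize $F$ so that $F(\emptyset)=0$ and distances are multiplied by factors in $[1,1+\eps]$. Put $\bm v_i=F(\{i\})$.

\emph{Almost linearity.} Any four vectors in $\ell_1^m$ satisfy
\begin{equation}\label{four}
\|\y_0-\y_1+\y_2-\y_3\|_1+\|\y_0-\y_2\|_1+\|\y_1-\y_3\|_1\le\sum_{l=0}^3\|\y_l-\y_{l+1}\|_1,
\end{equation}
where $\y_4=\y_0$; see the appendix. Let $Y,Z$ be disjoint with $Y,Z,Y\cup Z\in X$. Applying \eqref{four} to the images of $\emptyset,Y,Y\cup Z,Z$ gives
\[
\|F(Y\cup Z)-F(Y)-F(Z)\|_1\le2\eps(|Y|+|Z|).
\]
Summing over the $b$ dyadic levels, we find for $W=W_{\bm\xi}^\pm$ that
\[
\Big\|F(W)-\sum_{i\in W}\bm v_i\Big\|_1\le\beta|W|,
\]
with $\beta=2\eps b$ in general and $\beta=0$ for linear $F$. Under either hypothesis, $\beta\le\frac1{30}$. The sets $W^+_{\bm\xi}$ and $W^-_{\bm\xi}$ are at distance $q$, so $\|\sum_i\xi_i\bm v_i\|_1\ge(1-\beta)q$, where the sum is over one group.

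\emph{Sparsification.} Let $\z_1,\dots,\z_m\in\R^q$ be the rows of the matrix whose columns are the vectors $\bm v_i$ of this group. By orthogonality, the average of $|\langle\bm\xi,\z_j\rangle|$ over $\bm\xi$ is at most $\|\z_j\|_2$. Hence $\sum_j\|\z_j\|_2\ge(1-\beta)q$, while $\sum_j\|\z_j\|_1\le(1+\eps)q$. Since $2\|\z\|_2\le\|\z\|_1+\|\z\|_\infty$,
\[
\sum_j\big(\|\z_j\|_1-\|\z_j\|_\infty\big)\le2(\eps+\beta)q\le\frac q{10}.
\]
Keep one entry of largest magnitude in each row and erase the others. This produces disjointly supported vectors $\bm v_i'$ with $\sum_i\|\bm v_i-\bm v_i'\|_1\le q/10$. At most $2q/5$ of them have $\|\bm v_i-\bm v_i'\|_1>\frac14$, and at most $q/2$ have more than $2m/q$ nonzero entries. Select one that has neither defect.

\emph{Counting.} Doing this in every group gives $R$ vectors of norm at most $2$ and mutual distance greater than $1$. Each has at most $t=\lfloor2m/q\rfloor$ nonzero entries. In particular $t\ge1$, and so $t\ge m/q$. By comparing volumes, at most $5^t$ of the vectors lie in any one $t$-dimensional coordinate subspace. Therefore
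\[
\sqrt K\le R\le\binom mt5^t\le\Big(\frac{5em}t\Big)^t\le(5eq)^{2m/q}. \qedhere
\]
\end{proof}

Taking $b=\lfloor1/(60\eps)\rfloor$ gives the lower bound in \eqref{answer}, and Theorem \ref{main}(i) gives the upper bound. Taking for $q$ the largest power of two not exceeding $k$ gives the bound for linear maps stated in the introduction.

\begin{remark}
Two questions remain open. First, Theorem \ref{main} improves on the product $k\log K$ only when $\log K$ is large compared with $k\log k$. The additive term $k^2\log k$ comes from the concave correction in Lemma \ref{cost}, and we do not know whether it can be made nearly linear in $k$. Second, for points that are not sparse our bound depends on the aspect ratio. We do not know whether every $K$-point subset of $(\R^n,\|\cdot\|_{1,2,s})$ embeds with constant distortion into $\ell_1$ of dimension $C\log K+s^C$.
\end{remark}

\section{Appendix}

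\subsection{Proof of Lemma \ref{prices}}

We use the following comparison principle \cite{Top}. Let $\phi,\psi$ be functions on the subsets of a finite set, with $\phi$ supermodular and $\phi-\psi$ nondecreasing. If $Y$ maximizes $\psi$ and $Z$ maximizes $\phi$, then $Y\cup Z$ maximizes $\phi$, because
\[
\phi(Y\cup Z)-\phi(Z)\ge\phi(Y)-\phi(Y\cap Z)\ge\psi(Y)-\psi(Y\cap Z)\ge0 .
\]
The case $\psi=\phi$ shows that the largest maximizer $P_\tau(\x)$ exists.

Let $\x\le\w$ be admissible. Since $g$ is strictly increasing, the maximizers for $\x$ do not change if we maximize over all subsets of $\supp\w$. The principle with $\phi=\w(\cdot)/\tau-g$ and $\psi=\x(\cdot)/\tau'-g$ gives
\begin{equation}\label{nested}
P_{\tau'}(\x)\subset P_\tau(\w)\qquad\text{for }\tau'\ge\tau .
\end{equation}
In particular, $P_\tau(\x)$ shrinks as $\tau$ grows. It equals $\supp\x$ for small $\tau$ and is empty for large $\tau$. The values of $\tau$ at which a given set is a maximizer form a closed subset of $(0,\infty)$. So the maximum defining $r_i(\x)$ is attained, and $P_\tau(\x)=\{i:r_i(\x)\ge\tau\}$.

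The first inequality in (a) follows from \eqref{nested}. For the second, let $\delta=\|\w-\x\|_\infty$, and take $\phi=\x(\cdot)-\tau g$ and $\psi=\w(\cdot)-(\tau+\delta/\lambda)g$. Adding an element increases $g$ by at least $\lambda$, so $\phi-\psi$ is nondecreasing. Hence $P_{\tau+\delta/\lambda}(\w)\subset P_\tau(\x)$ for all $\tau>0$, as required.

For (b), put $S=\supp\x$ and $\rho_i=x_i/r_i(\x)$ for $i\in S$. Let $\tau_1>\tau_2>\cdots$ be the distinct values of $r_i(\x)$ on $S$, and set $P_l=P_{\tau_l}(\x)$ and $P_0=\emptyset$. The set $P_{l-1}$ is a maximizer for $\tau$ slightly above $\tau_l$, and by continuity also at $\tau_l$. Thus, for $Y\subset P_l\setminus P_{l-1}$,
\[
\sum_{i\in Y}\rho_i=\frac{\x(Y)}{\tau_l}\le g(P_{l-1}\cup Y)-g(P_{l-1}),
\]
with equality for $Y=P_l\setminus P_{l-1}$. Summing the equalities gives $\sum_{i\in P_l}\rho_i=g(P_l)$.

For $Z\subset S$, take $Y=Z\cap(P_l\setminus P_{l-1})$. By submodularity the right-hand side above is at most $g(Z\cap P_l)-g(Z\cap P_{l-1})$. Summing over $l$ gives $\sum_{i\in Z}\rho_i\le g(Z)$. In particular, $\rho_i\ge g(S)-g(S-i)\ge\lambda$. Subtracting $\lambda$ from each $\rho_i$ proves (b) for $Z\subset S$, and the general case follows from $f(Z\cap S)\le f(Z)$. \qed

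\subsection{Verifying the four-point inequality}

It suffices to prove \eqref{four} for real numbers $y_0,\dots,y_3$, and after a translation we may assume that they are nonnegative. Write $y_l=\int_0^\infty\mathbf 1_{y_l>t}\,dt$. Each distance $|y_l-y_{l'}|$ is the integral of the distance between the corresponding indicators. The first term of \eqref{four} is at most the integral of its counterpart. So we may assume that $y_l\in\{0,1\}$.

If all four values agree, both sides vanish. Otherwise there are three cases. If exactly one value differs from the rest, the inequality reads $1+1\le2$. If the values split into two adjacent pairs, it reads $0+2\le2$. If they alternate, it reads $4+0\le4$. \qed

\end{document}
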